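# Compressive Classification Beyond Gaussian Mixtures: The Exact Average Diversity-Order for Manifold and Fractal Classes of Equal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the low-noise decay of the true misclassification probability when classes that need not be Gaussian are observed through $M$ random Gaussian measurements. Suppose that all classes have the same real dimension $s$: each support has Assouad dimension at most $s$, and no class charges a set of Hausdorff dimension below $s$. This allows compact manifolds with arbitrary densities, singular varieties and regular fractals, which may cross or touch in any way. We prove that the error averaged over the measurement matrix has diversity-order

$$d_M=\min\Big\{d_\infty,\ \tfrac12\,[M-\min(s,N-1)]^+\Big\},$$

where $d_\infty$ is the diversity-order without compression and $N$ is the dimension of the affine hull of the source. The formula extends to two classes of unequal dimension under a domination condition, which cannot be dropped. If the classes are also semialgebraic, with locally positive densities, almost every fixed matrix has diversity-order $d_M$ or $d_\infty$, and its null space decides which. The converse rests on the radial projection theorems of Orponen, Shmerkin and Wang and of Ren.

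## I. Introduction

### A. The Compressive Classification Problem

A sensor takes a few noisy linear measurements of a signal and must decide which of $L$ classes produced it. Reboredo, Renna, Calderbank and Rodrigues [1] proposed to judge such a sensor by its *diversity-order*, the exponent of the noise variance in the error probability at low noise. Their aim was to quantify what each additional measurement is worth. They computed the exponent of a Bhattacharyya upper bound for low-rank Gaussian classes.

They motivate the Gaussian model partly as an approximation to manifolds and other structured sources. The diversity-order is not stable under such approximation, because replacing a curved class by flat pieces changes how the classes touch. We therefore ask for the value of a measurement for the structured sources themselves, and for the true error.

### B. Prior Work

The Gaussian analysis was developed further for designed measurements [2], growing numbers of classes [3] and side information [4]. Random measurements have been used to classify manifold-valued signals [5], with support from stable embedding theorems [6]. The number needed to keep convex classes disjoint is studied in [7]. These embedding results do not give the error once the projected classes overlap.

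For general distributions, a number of measurements above the dimension of the source allows almost sure noiseless recovery [8]–[10]. Above the Assouad dimension, the inverse is pointwise almost Lipschitz [11]. In the other direction, two sets of dimension above $M$ have overlapping projections with positive probability [12].

The closest work that we know of concerns time series. Schroer, Sauer, Ott and Yorke [13] conjectured that self-intersections of an $M$-dimensional delay embedding of a $D$-dimensional attractor spoil a fraction of about $\epsilon^{M-D}$ of the predictions at resolution $\epsilon$, when $D<M<2D$. Barański, Gutman and Śpiewak [14] proved an upper bound of this form. Our upper bound uses covering estimates of the kind found in [11], [14], applied at every scale so as to compare with the uncompressed error. Our matching lower bound uses the radial projection theorems of [15], [16].

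### C. The Incremental Value of a Measurement

A heuristic explains both the formula and the difficulty. At resolution $\sigma$, a class has about $\sigma^{-s}$ cells of mass $\sigma^s$. A random matrix merges two distant cells with probability about $\sigma^M$. Summing over pairs of cells suggests an error of $\sigma^{M-s}$, in addition to the error already present without compression.

This count can be too large. A linear map that merges two points also collapses the line through them. If typical lines joining the classes contain many cells, the same error event is counted many times. This does happen when $N<s+1$. We show that it affects the exponent in no other case.

### D. Contributions of the Article

1. For every bounded source, one more random measurement adds at most $1/2$ to the average diversity-order (Theorem 1).
2. For classes of a common dimension, we determine the average diversity-order for every $M$ (Theorem 2). We extend this to two classes of unequal dimension when the smaller one dominates on its own support (Theorem 3).
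3. For a fixed matrix, we give conditions under which the average value or the uncompressed value is attained (Theorem 4). When the classes in item 2 are semialgebraic with locally positive densities, we determine the exponent of almost every matrix (Theorem 5).

### E. Structure of the Article

Section II gives the model. Section III treats the average error and Section IV a fixed matrix. Section V contains examples, and Section VI concludes. The proofs are in the Appendices.

### F. Notation

$B(z,r)$ is a closed ball, a $k$-plane is an affine subspace of dimension $k$, and $[t]^+=\max(t,0)$. The area of the parallelogram spanned by $u$ and $v$ is $|u\wedge v|$. The image of a measure $\mu$ under a map $f$ is $f\mu$. The radial projection from $x'$ is $\pi_{x'}(x)=(x-x')/|x-x'|$. Positive constants $c,C$ may change from line to line and never depend on the noise level.

## II. The Compressive Classification Problem

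There are $L\ge2$ classes with priors $P_i>0$. In class $i$ the signal $x\in\mathbb R^N$ has Borel law $\mu_i$ with support $X_i$. We observe

$$y=\Phi x+n,\qquad n\sim\mathcal N(0,\sigma^2I_M),$$

where $\Phi\in\mathbb R^{M\times N}$ has independent standard Gaussian entries and is known to the classifier. Restricting to the affine hull of $\bigcup_iX_i$ changes none of the errors below. We therefore assume that **this affine hull is $\mathbb R^N$**, with $N\ge1$.

Let $P_{err}(\Phi,\sigma)$ be the error of the maximum a posteriori classifier. Its average over $\Phi$ is $\bar P_M(\sigma)$. The uncompressed error is $P_\infty(\sigma)=P_{err}(I_N,\sigma)$. Applying

$$P\ \longmapsto\ \liminf_{\sigma\to0}\frac{\log P(\sigma)}{\log\sigma^2}\in[0,\infty]$$

to these three functions defines $d(\Phi)$, $d_M$ and $d_\infty$, respectively. Thus $d_M$ is the analogue of the diversity of a fading channel.

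We use two notions of dimension.

- A set $X$ has *Assouad dimension at most $s$*, written $\dim_AX\le s$, if for every $\epsilon>0$ each set $X\cap B(z,\rho)$ can be covered by $C_\epsilon(\rho/r)^{s+\epsilon}$ balls of radius $r$, for all $z$ and all $0<r\le\rho$.
- A measure is *$s$-thick* if it vanishes on every Borel set of Hausdorff dimension less than $s$.

Class $i$ is **$s$-dimensional** if $\dim_AX_i\le s$ and $\mu_i$ is $s$-thick. This holds for every law with a density with respect to $s$-dimensional Hausdorff measure on one of the following:

- a compact $C^1$ manifold of dimension $s$;
- an Ahlfors $s$-regular set, such as a self-similar set with the open set condition;
- a semialgebraic set of dimension $s$, by the covering bounds in [17, Ch. 5].

The last case includes Gaussians of rank $s$. It also includes the output of a polynomial or ReLU generator whose input has a density and whose Jacobian has rank $s$ almost everywhere.

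## III. Random Measurements in the Low-Noise Regime: The Average Error

### A. Arbitrary Bounded Classes

The first result needs no assumption on dimension.

**Theorem 1.** *If $\bigcup_iX_i$ has diameter $D<\infty$, then*

$$\bar P_{M+1}(\sigma)\ \ge\ \frac{\sigma}{2\sqrt{2\sigma^2+D^2}}\,\bar P_M(\sigma).$$

*Consequently $d_M\le d_{M+1}\le d_M+\frac12$.*

*Proof:* See Appendix B.

### B. Classes of a Common Dimension

Our main result says when this largest increment is obtained. Put $s_*=\min(s,N-1)$.

**Theorem 2.** *Let $s\ge0$ and $M\ge1$. If all classes are $s$-dimensional, then*

$$d_M=\min\Big\{d_\infty,\ \tfrac12[M-s_*]^+\Big\}.\tag{1}$$

*More precisely:*

*(a) "$\ge$" holds in (1) whenever $\dim_AX_i\le s$ for all $i$;*

*(b) "$\le$" holds in (1) whenever all $\mu_i$ are $s$-thick.*

*Proof:* See Appendices C and D.

The theorem has a simple interpretation:

- Up to $s_*$ measurements give no diversity.
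- Beyond that point, diversity grows at exactly $1/2$ per measurement until it reaches the uncompressed value.
- Tangencies, singularities and densities affect the answer only through $d_\infty$.

### C. Classes of Different Dimensions

Say that class 1 *dominates* class 2 if $\mu_2(B(x,r))\le C\mu_1(B(x,r))$ for all $x\in X_1$ and all $r\le r_0$, for some $C,r_0>0$. This holds if the supports are a positive distance apart. It also holds for compact manifolds with $\dim X_1\le\dim X_2$, if the first density is bounded away from zero and the second is bounded.

**Theorem 3.** *Let $L=2$. Suppose that class 1 is $s$-dimensional, that $\mu_2$ is $s$-thick, and that class 1 dominates class 2. Then (1) holds.*

*Proof:* See Appendix C.

Thus the threshold is set by the smaller class, however large the other one is. Section V shows that domination cannot be omitted. For more classes, $d_M$ is the minimum of the pairwise values, by (2) below.

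## IV. Random Measurements in the Low-Noise Regime: A Fixed Matrix

Let $S$ be the closure of the set of directions $\pi_{x'}(x)$ with $x\in X_i$, $x'\in X_j$, $i\ne j$ and $x\ne x'$. The *secant law* of classes $i,j$ is the image of $\mu_i\times\mu_j$, restricted to $x\ne x'$, under $(x,x')\mapsto\pi_{x'}(x)$.

**Theorem 4.**

*(a) For arbitrary classes, $d_M\le d(\Phi)\le d_\infty$ almost surely.*

*(b) For arbitrary classes, $d(\Phi)=d_\infty$ whenever $\ker\Phi$ misses $S$. This happens almost surely if $S$ has Hausdorff dimension less than $M$.*

*(c) Suppose that all classes are $s$-dimensional, or that the hypotheses of Theorem 3 hold. If some secant law is not carried by a set of Hausdorff dimension at most $M$, then $d(\Phi)=d_M$ with positive probability.*

*Proof:* See Appendix E.

In particular, when (1) holds, $M\ge s_*+2d_\infty$ random measurements almost surely lose no diversity.

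For algebraic classes the description is complete. Call class $i$ *semialgebraic* if $X_i$ is the closure of a $C^\infty$ semialgebraic manifold $X_i^\circ$, and $\mu_i$ has a density on $X_i^\circ$ that is bounded away from zero near each point of $X_i^\circ$.

**Theorem 5.** *Suppose that the classes are semialgebraic, and that either all are $s$-dimensional or the hypotheses of Theorem 3 hold. Then, for almost every $\Phi$,*

$$d(\Phi)=\begin{cases}d_M&\text{if }\ker\Phi\text{ meets }S,\\ d_\infty&\text{otherwise.}\end{cases}$$

*The first alternative has positive probability if and only if $M\le\dim S$.*

*Proof:* See Appendix F.

So for $M\le\dim S$ the loss in (1) is suffered by a positive fraction of matrices. For larger $M$ it comes from rare matrices, as an outage does in a fading channel.

## V. Examples

**Gaussian classes.** Take two zero-mean Gaussians of rank $r$ whose supports span dimension $r_{12}>r$. The bound in [1] and Lemma 1 below give $d_\infty=(r_{12}-r)/2$. Hence $d_M=\frac12[\min(M,r_{12})-r]^+$, which agrees with the exponent of the bound in [1]. If the difference of the means leaves the span, then $d_\infty=\infty$ and $\dim S=r_{12}$. Theorem 5 then recovers the threshold $M>r_{12}$ for infinite diversity found in [1].

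**Tangent curves.** Let $N\ge2$, $\gamma(t)=(t,\dots,t^{N-1},0)$, and let $t$ be uniform on $[0,1]$. Take the classes $\gamma(t)$ and $\gamma(t)+t^pe_N$, with $p\ge1$ an integer. Thresholding the last coordinate at $\sigma^{1-\epsilon}$, together with Lemma 1, gives $d_\infty=1/(2p)$. Two measurements almost surely attain this value, whatever $N$ is.

**Cantor classes.** Put two middle-thirds Cantor measures on disjoint closed intervals of a line. Then $N=1$ and $d_M=M/2$. If the line is bent into a circular arc, then $N=2$ and $d_M=\frac12(M-\log2/\log3)$.

**Domination is needed.** In $\mathbb R^2$, let class 1 have atoms of mass $3\cdot4^{-j}$ at $(0,2^{-j})$, $j\ge1$. Let class 2 be uniform on $[-1,1]\times\{0\}$. All hypotheses of Theorem 3 except domination hold with $s=0$. Thresholding the second coordinate gives $d_\infty\ge1$, so (1) would give $d_2=1$.

However, there is an atom of mass about $\sigma$ at height about $\sqrt\sigma$. With probability at least $c\sqrt\sigma$, the columns of $\Phi$ satisfy $1\le|\phi_1|\le2$, $|\phi_2|\le1$ and $\operatorname{dist}(\phi_2,\mathbb R\phi_1)\le\sqrt\sigma$. The projected atom then lies within $C\sigma$ of the projected segment, and the error is at least $c\sigma$. Hence $d_2\le3/4$.

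## VI. Concluding Remarks

The rule that a random measurement is worth half a unit of diversity, between a threshold and a saturation level, does not depend on Gaussianity, flatness or smoothness. For the average error it holds for all classes of a common dimension. The threshold is that dimension, unless the affine hull is too small to leave a full extra direction.

We have not determined the measurement gain, the exponent for unequal dimensions without domination, or the full distribution of $d(\Phi)$ for fractal classes.

## Appendix A: Preliminaries

Let $g_\sigma$ be the $\mathcal N(0,\sigma^2I_m)$ density. The *overlap* of two finite measures on $\mathbb R^m$ is

$$O_\sigma(\alpha,\beta)=\int\min\{g_\sigma*\alpha,\ g_\sigma*\beta\}.$$

It is the least possible sum of the two error masses of a test. It increases with $\alpha$ and $\beta$, and is at most the smaller total mass. Writing the error as $\int(\sum_iq_i-\max_iq_i)$, with $q_i=P_i\,g_\sigma*\Phi\mu_i$, gives

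$$\min_iP_i\cdot\max_{i\ne j}O_\sigma(\Phi\mu_i,\Phi\mu_j)\le P_{err}(\Phi,\sigma)\le\sum_{i<j}O_\sigma(\Phi\mu_i,\Phi\mu_j).\tag{2}$$

The error is nondecreasing in $\sigma$. Also, $y$ can be simulated from an uncompressed observation at noise level $\sigma/\|\Phi\|$. Therefore

$$P_{err}(\Phi,\sigma)\ge P_\infty(\sigma/\|\Phi\|),\qquad \bar P_M(\sigma)\ge\Pr(\|\Phi\|\le1)\,P_\infty(\sigma).\tag{3}$$

**Lemma 1.** *Tile $\mathbb R^m$ by cubes $Q$ of side $\sigma$, and let $Q^K$ be the closed $K\sigma$-neighborhood of $Q$. With $c$ depending only on $m$ and $K\ge1$,*

$$O_\sigma(\alpha,\beta)\ge c\sum_Q\min\{\alpha(Q^K),\beta(Q)\}\ge c\int\min\Big\{1,\frac{\alpha(B(z,\sigma))}{\beta(B(z,\sqrt m\,\sigma))}\Big\}\,d\beta(z).$$

*Proof.* On $Q$ we have $g_\sigma*\alpha\ge c\sigma^{-m}\alpha(Q^K)$ and $g_\sigma*\beta\ge c\sigma^{-m}\beta(Q)$. This gives the first inequality. For $z\in Q$ we have $B(z,\sigma)\subset Q^K$ and $Q\subset B(z,\sqrt m\,\sigma)$, which gives the second. ∎

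**Lemma 2.** *If countably many Borel products $A_l\times A_l'$ partition $\mathbb R^N\times\mathbb R^N$, then*

$$O_\sigma(\Phi\mu_1,\Phi\mu_2)\le2\sum_lO_\sigma\big(\Phi(\mu_1|_{A_l}),\Phi(\mu_2|_{A_l'})\big).$$

*Proof.* Let $u,v$ be the two smoothed densities, and let $u_l\le u$ and $v_l\le v$ be those of the pieces. Then $uv=\sum_lu_lv_l$, so

$$\min(u,v)\le\frac{2uv}{u+v}\le2\sum_l\frac{u_lv_l}{u_l+v_l}\le2\sum_l\min(u_l,v_l).\qquad∎$$

**Gaussian estimates.** Let $\theta$ be a unit vector. The restriction $\Phi'$ of $\Phi$ to $\theta^\perp$ is independent of $\Phi\theta$. The component of $v$ in $\theta^\perp$ has length $|\theta\wedge v|$. Hence, for $0\le a\le M$,

$$\Pr\big(|\Phi v|\le t\mid\Phi\theta\big)\le\min\{1,C(t/|\theta\wedge v|)^M\}\le C\,(t/|\theta\wedge v|)^a.\tag{4}$$

We also have

$$\Pr\big(|\Phi\theta|\le t(2+\|\Phi\|)\big)\le Ct^M.\tag{5}$$

Indeed, $\|\Phi\|\le|\Phi\theta|+\|\Phi'\|$, so for $t\le1/2$ the event implies $|\Phi\theta|\le2t(2+\|\Phi'\|)$. Now condition on $\Phi'$.

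**Facts about dimension.** Call $\alpha$ *$t$-Frostman* if $\alpha(B(z,r))\le Cr^t$ for all balls. Its *$t$-energy* is $\iint|x-z|^{-t}d\alpha\,d\alpha$. The following standard facts about finite measures come from the description of Hausdorff dimension by local dimensions [18, Ch. 10].

- If $\mu$ is $s$-thick and $t<s$, then $\mu$ is a countable sum of $t$-Frostman restrictions to compact sets. Moreover $\int|z-x|^{-t}d\mu(z)<\infty$ for $\mu$-almost every $x$.
- A $t'$-Frostman measure has finite $t$-energy for $t<t'$. A measure of finite $t$-energy is $t$-thick.
- A measure not carried by a set of Hausdorff dimension at most $M$ has a nonzero $b$-Frostman restriction for some $b>M$.

Finally, the unit vectors $\theta$ with $|\theta\wedge v|\le r|v|$ lie in two balls of radius $2r$. So if $\nu$ is $t$-Frostman on the sphere and $a<t$, then

$$\int|\theta\wedge v|^{-a}\,d\nu(\theta)\le C|v|^{-a}.\tag{6}$$

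## Appendix B: Proof of Theorem 1

With $q_i$ as in Appendix A, put $q=\sum_iq_i$ and $G=\int\sum_{i\ne j}q_iq_j/q$. For a probability vector $p$,

$$1-\max_ip_i\le1-\sum_ip_i^2\le2(1-\max_ip_i).$$

Hence $P_{err}\le G\le2P_{err}$.

Append a row $\phi$, with new observation $z$. Then $q(y,z)\le q(y)/(\sqrt{2\pi}\,\sigma)$. For any two signals $x,x'$,

$$\mathbb E_\phi\int g_\sigma(z-\phi x)\,g_\sigma(z-\phi x')\,dz=\big(2\pi(2\sigma^2+|x-x'|^2)\big)^{-1/2}.$$

Expand $q_i(y,z)q_j(y,z)$ as an integral over $(x,x')$. The two estimates show that the mean of the new $G$ is at least $\sigma(2\sigma^2+D^2)^{-1/2}$ times the old $G$. This proves the stated inequality. Since a measurement can be ignored, we also have $d_M\le d_{M+1}$. ∎

## Appendix C: Proofs of Theorems 2(a) and 3

By (2), it is enough to bound the overlap of one pair of classes, say 1 and 2. Fix a small $\epsilon>0$, and let $\sigma<1$.

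*Step 1: decomposition by distance.* Put $\rho_0=\sigma^{1-\epsilon}$. Use nested grids of half-open cubes, anchored at the origin, with sides $\rho=2^j\rho_0$, $j\ge0$. Two cubes *touch* if their closures meet. Then $\mathbb R^N\times\mathbb R^N$ is partitioned by products $Q\times Q'$ of two kinds:

- *near pairs*, which are touching cubes of side $\rho_0$;
- *far pairs of level $\rho$*, which are non-touching cubes of side $\rho$ whose parents touch.

The cubes of a far pair are at least $\rho$ apart. In every pair of side $\rho$, the set $Q\cup Q'$ has diameter at most $K\rho$, where $K=4\sqrt N$. Each cube has at most $6^N$ partners. Lemma 1 in $\mathbb R^N$ and (2) therefore give

$$\sum_{\text{pairs of side }\rho}\min\{\mu_1(Q),\mu_2(Q')\}\le CP_\infty(\rho).\tag{7}$$

Apply Lemma 2 to this partition. By (7), the near pairs contribute at most $CP_\infty(\rho_0)$.

*Step 2: one far pair.* Let the pair have level $\rho$, with both masses positive. Put $r=\sigma^{1-\epsilon}\rho^\epsilon\le\rho$ and $\eta_\rho=\Pr(|n|>r/2)$. Decide for class 1 when $y$ is within $r/2$ of $\Phi(X_1\cap Q)$. This test shows that the overlap of the pair is at most

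$$\eta_\rho\big(\mu_1(Q)+\mu_2(Q')\big)+\mu_2\big\{x'\in Q':\operatorname{dist}(\Phi x',\Phi(X_1\cap Q))\le r\big\}.\tag{8}$$

Since $r/\sigma=(\rho/\sigma)^\epsilon$, we have $\eta_\rho\le C_p(\sigma/\rho)^p$ for every $p$. The first term of (8), summed over all pairs and levels, is thus $O(\sigma^{\epsilon p})$ for every $p$. It does not affect any finite exponent.

For the rest of this appendix we may assume $M>s_*+\epsilon$, since part (a) is trivial when $M\le s_*$. Fix $x'\in Q'$. The event in (8) implies that $|\Phi(x-x')|\le2r$ for some $x\in X_1\cap Q$. We bound its probability in two ways.

- Cover $X_1\cap Q$ by $C(\rho/r)^{s+\epsilon}$ balls of radius $r$ centered in that set. Some center $x_0$ satisfies $|\Phi(x_0-x')|\le r(2+\|\Phi\|)$, while $|x_0-x'|\ge\rho$. By (5), the probability is at most $C(r/\rho)^{M-s-\epsilon}$.
- Take an $(r/\rho)$-net of the unit sphere with $C(\rho/r)^{N-1}$ points. Some net point satisfies $|\Phi\theta|\le(r/\rho)(2+\|\Phi\|)$. By (5), the probability is at most $C(r/\rho)^{M-N+1}$.

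The mean of the second term of (8) is therefore at most

$$C(\sigma/\rho)^b\,\mu_2(Q'),\qquad b=(1-\epsilon)(M-s_*-\epsilon).\tag{9}$$

*Step 3: summation.* In Theorem 2(a) the two classes can exchange roles. Choosing the better test for each pair replaces $\mu_2(Q')$ in (9) by $\min\{\mu_1(Q),\mu_2(Q')\}$. By (7), for every $p$,

$$\bar P_M(\sigma)\le CP_\infty(\sigma^{1-\epsilon})+C\sum_{\rho=2^j\rho_0}(\sigma/\rho)^bP_\infty(\rho)+O(\sigma^p).\tag{10}$$

We may assume $d_\infty>0$. Take $0<e<\min(b,2d_\infty)$. Then $P_\infty(\rho)\le C\rho^e$ for all $\rho>0$. The sum in (10) is at most $C\sigma^e\sum_\rho(\sigma/\rho)^{b-e}\le C\sigma^e$. Hence $2d_M\ge(1-\epsilon)e$. Letting $e$ increase and $\epsilon\to0$ proves Theorem 2(a).

*Step 4: domination.* In Theorem 3 we use (9) as it stands. For a far pair, choose $x\in X_1\cap Q$. If $K\rho\le r_0$, then

$$\mu_2(Q')\le\mu_2(B(x,K\rho))\le C\mu_1(B(x,K\rho))\le C\mu_1(Q'^{\,2K}).$$

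By Lemma 1, the sum of $\mu_2(Q')$ over these pairs is at most $CP_\infty(\rho)$. The same bound holds when $K\rho>r_0$, because then $P_\infty(\rho)\ge P_\infty(r_0/K)>0$. Thus (10) holds again, which gives "$\ge$" in (1). The reverse inequality is Theorem 2(b). ∎

## Appendix D: Proof of Theorem 2(b)

### A. Lines Joining Two Classes

For a pair of classes, labeled 1 and 2, put $\mu=\mu_1+\mu_2$. For $x\ne x'$, let $\ell_{x,x'}$ be the line through the two points, and define

$$I_a(x,x')=\int\operatorname{dist}(z,\ell_{x,x'})^{-a}\,d\mu(z).$$

We use the following form of Ren's radial projection theorem [16], stated for measures. The planar case is due to Orponen, Shmerkin and Wang [15].

> **Radial projection theorem.** Let $1\le k\le N-1$ be an integer and $k-1<t\le k$. Let $\alpha,\beta$ be probability measures on $\mathbb R^N$ with disjoint compact supports and finite $t$-energy, each giving zero mass to every $k$-plane. Then for $\beta$-almost every $x'$, every Borel set $Y$ with $\alpha(Y)>0$ has $\dim_H\pi_{x'}(Y)\ge t$. Equivalently, $\pi_{x'}\alpha$ is $t$-thick.

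Let $0<s\le N-1$ and $k=\lceil s\rceil$. Call $(x,x')$ *flat* if both points lie in a $k$-plane that has positive mass under both $\mu_1$ and $\mu_2$.

**Lemma 3.** *Let $\mu_1,\mu_2$ be $s$-thick. For $\mu_1\times\mu_2$-almost every pair that is not flat, $I_a(x,x')<\infty$ for all $a<s$. Such pairs have positive measure unless $X_1\cup X_2$ lies in a $k$-plane.*

*Proof.* Two distinct $k$-planes meet in dimension at most $k-1<s$, hence in a null set. So each $\mu_i$ charges only countably many $k$-planes $V$, and $\sum_V\mu_i(V)\le1$. The flat pairs have measure at most $\sum_V\mu_1(V)\mu_2(V)$. This equals 1 only if one plane carries both classes, which proves the last assertion.

Let $\nu_{x'}$ be the image under $\pi_{x'}$ of $\mu_1$ restricted to $\{x:(x,x')\text{ is not flat}\}$. We claim that $\nu_{x'}$ is $s$-thick for $\mu_2$-almost every $x'$. It suffices to prove $t$-thickness for each fixed $t\in(k-1,s)$.

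Choose $t'\in(t,s)$. Split each $\mu_i$ into countably many compactly supported $t'$-Frostman pieces. We can arrange that each piece either charges no $k$-plane or is carried by one. A countable sum of $t$-thick measures is $t$-thick. So it is enough to consider one piece $\alpha$ of $\mu_1$ and one piece $\beta$ of $\mu_2$.

*Case 1: neither piece charges a $k$-plane.* Cover the set $\{x\ne x'\}$ by countably many products of disjoint closed balls. Apply the radial projection theorem to the normalized restrictions of $\alpha$ and $\beta$. Since $\alpha$ has no atoms, $\pi_{x'}\alpha$ is $t$-thick for $\beta$-almost every $x'$.

*Case 2: $\alpha$ is carried by a $k$-plane $V$.* If $x'\notin V$, then $\pi_{x'}$ is locally bi-Lipschitz on $V$, so $\pi_{x'}\alpha$ is $t$-thick. The points $x'\in V$ either form a $\mu_2$-null set or give flat pairs.

*Case 3: $\alpha$ charges no $k$-plane and $\beta$ is carried by a $k$-plane $V$.* We use Kaufman's energy argument [19]. After splitting $\alpha$ further, assume that its support is at distance at least $h>0$ from $V$. Take $x_1\ne x_2$ in this support, and let $\ell$ be the line through them.

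Suppose that $x'\in\operatorname{supp}\beta$ and $|\pi_{x'}(x_1)-\pi_{x'}(x_2)|\le r$. The triangle $x'x_1x_2$ has area at most $Cr$, so $x'$ is within $\delta=Cr/|x_1-x_2|$ of $\ell$. If $\delta\le h/2$, the distance to $V$ changes by at least $h/2$ along a bounded segment of $\ell$. The angle between $\ell$ and $V$ is then bounded below, so all such $x'$ lie in a ball of radius $C\delta$. This conclusion is trivial if $\delta>h/2$.

The set of such $x'$ therefore has $\beta$-measure at most $C(r/|x_1-x_2|)^{t'}$. Since $t<t'$,

$$\int|\pi_{x'}(x_1)-\pi_{x'}(x_2)|^{-t}\,d\beta(x')\le C|x_1-x_2|^{-t}.$$

Integrating against $\alpha\times\alpha$ shows that $\pi_{x'}\alpha$ has finite $t$-energy for $\beta$-almost every $x'$. This proves the claim.

Now fix $a<t<s$. Since $\mu$ is $s$-thick, $\int|z-x'|^{-a}d\mu(z)<\infty$ for $\mu_2$-almost every $x'$. For $\theta=\pi_{x'}(x)$ we have $\operatorname{dist}(z,\ell_{x,x'})=|\theta\wedge(z-x')|$. By (6) and Fubini's theorem, $I_a$ has finite integral against each $t$-Frostman piece of $\nu_{x'}$. It is therefore finite for almost every pair that is not flat. Finally, let $a$ increase to $s$ along a sequence. ∎

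For classes with densities on $s$-dimensional manifolds, Case 1 is elementary: $\pi_{x'}$ is an immersion at $x$ unless $x'$ lies in the tangent plane at $x$. The cited theorem is needed for rough classes.

### B. From Lines to Errors

Define

$$Z(x')=\mu\{z:|\Phi(z-x')|\le\sqrt M\sigma\}.$$

Apply Lemma 1 with $\alpha=\Phi\mu_1$ and $\beta=\Phi\mu_2$. Both ball masses appearing there are at most $Z$. With (2), this gives

$$P_{err}(\Phi,\sigma)\ge c\iint\frac{\mathbf 1\{|\Phi(x-x')|\le\sigma\}}{Z(x')}\,d\mu_1(x)\,d\mu_2(x').\tag{11}$$

For $\theta=\pi_{x'}(x)$ and $0\le a\le M$, inequality (4) gives

$$\mathbb E\,[Z(x')\mid\Phi\theta]\le C\sigma^aI_a(x,x').\tag{12}$$

The event in (11) depends only on $\Phi\theta$. For $\sigma\le1$ its probability is at least $c\sigma^M(1+|x-x'|)^{-M}$. The conditional Jensen inequality for $1/Z$ now yields

$$\bar P_M(\sigma)\ge c\,\sigma^{M-a}\iint_{x\ne x'}\frac{d\mu_1(x)\,d\mu_2(x')}{(1+|x-x'|)^M\,I_a(x,x')}.\tag{13}$$

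An $s$-thick measure is $s_*$-thick, so we may assume $s=s_*\le N-1$. If $s=0$, then (11) and $Z\le2$ give $\bar P_M(\sigma)\ge c\sigma^M$, as required.

Let $s>0$ and $k=\lceil s\rceil<N$. The affine hull of $X_1$ has dimension at least $k$. If every other class shared a $k$-plane with class 1, all classes would lie in that hull, and it would have dimension $k<N$. This is impossible. So some pair of classes lies in no common $k$-plane.

For that pair, Lemma 3 makes the integral in (13) positive for every $a<s$ with $a\le M$. Hence $2d_M\le[M-s]^+$. In all cases $d_M\le d_\infty$ by (3). ∎

## Appendix E: Proof of Theorem 4

*(a)* The upper bound follows from (3). If $e<2d_M$, the series $\sum_j2^{je}P_{err}(\Phi,2^{-j})$ has finite mean, so it converges almost surely. Monotonicity in $\sigma$ then gives $2d(\Phi)\ge e$.

*(b)* Since $S$ is compact, $|\Phi(x-x')|\ge c|x-x'|$ whenever $x,x'$ lie in the supports of different classes. In Appendix C we have $r/\rho\le\sigma^{\epsilon(1-\epsilon)}$. So for small $\sigma$, the second term of (8) vanishes for every far pair. Thus

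$$P_{err}(\Phi,\sigma)\le CP_\infty(\sigma^{1-\epsilon})+O(\sigma^p)$$

for all $\epsilon$ and $p$. Together with (3), this gives $d(\Phi)=d_\infty$.

By (5), $\ker\Phi$ meets a ball of radius $r$ centered on the sphere with probability at most $Cr^M$. If $\dim_HS<M$, then $S$ has covers by such balls with $\sum r^M$ arbitrarily small. Hence $\ker\Phi$ almost surely misses $S$.

*(c)* Label the two classes 1 and 2. Choose a nonzero restriction $\kappa$ of $\mu_1\times\mu_2$ on which $0<|x-x'|\le D$, and under which the law of $\theta=\pi_{x'}(x)$ is $b$-Frostman for some $b>M$. In particular $M<N-1$. Put $s'=\min(s,M)$, so that $[M-s_*]^+=M-s'$.

Let $W=\kappa\{|\Phi\theta|\le\sigma/D\}$. Then $\mathbb EW\ge c\sigma^M$ for small $\sigma$. By (4) and (6) with $a=M$, we have $\mathbb EW^2\le C\sigma^{2M}$. The Paley–Zygmund inequality gives constants $c_1,c_2>0$ with

$$\Pr(W\ge c_1\sigma^M)\ge c_2.$$

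Suppose that $s'>0$, and apply Lemma 3 with $s'$ in place of $s$. The directions of flat pairs lie in countably many spheres of dimension $\lceil s'\rceil-1<b$. Flat pairs are therefore $\kappa$-null, and $I_{a'}<\infty$ holds $\kappa$-almost everywhere for each $a'<s'$.

Fix $0<a<a'<s'$, and let $W'=\kappa\{|\Phi\theta|\le\sigma/D,\ Z(x')>\sigma^a\}$. By (12), Markov's inequality and dominated convergence,

$$\mathbb EW'\le C\sigma^M\int\min\{1,\ C\sigma^{a'-a}I_{a'}\}\,d\kappa=o(\sigma^M).$$

With probability at least $c_2-o(1)$, we thus have $W-W'\ge c_1\sigma^M/2$. On this event, (11) gives $P_{err}(\Phi,\sigma)\ge c\sigma^{M-a}$. If $s'=0$, the same bound holds with $a=0$, because $Z\le2$.

By the reverse Fatou lemma, with probability at least $c_2$ this bound holds for infinitely many $\sigma=2^{-j}$. Hence $\Pr(2d(\Phi)\le M-a)\ge c_2$. The constant $c_2$ does not depend on $a$, so $\Pr(2d(\Phi)\le M-s')\ge c_2$. Part (a) and (1) complete the proof. ∎

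## Appendix F: Proof of Theorem 5

The second alternative is Theorem 4(b). For the first, Theorem 4(a) and (1) reduce the task to showing that $2d(\Phi)\le[M-s]^+$ for almost every $\Phi$ whose null space meets $S$. We can treat each pair of classes separately. Label them so that $s=\dim X_1^\circ\le\dim X_2^\circ$, and put $q=\min(s,M)$.

A *collision* is a pair of distinct points $x\in X_1^\circ$, $x'\in X_2^\circ$ with $\Phi x=\Phi x'$. Let $T_1,T_2$ be the tangent spaces there, and let $\theta=\pi_{x'}(x)$. The collision is *transversal* if $\Phi T_1+\Phi T_2=\mathbb R^M$. It is *good* if, in addition, $\Phi$ has rank at least $q$ on both tangent spaces.

*Step 1: good collisions exist.* Let $\Sigma$ be the set of matrices with a collision, and $\Sigma_g$ the set with a good collision. Both are semialgebraic, so each differs from its closure by a null set [20, Sec. 2.8].

If $\Phi\theta=0$ and $\theta$ is a limit of secant directions $\theta_l$ of the two manifolds, then $\Phi(I-\theta_l\theta_l^T)\in\Sigma$ converges to $\Phi$. So it suffices to show that almost every $\Phi\in\Sigma$ lies in the closure of $\Sigma_g$.

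The map $(\Phi,x,x')\mapsto\Phi(x-x')$ is a submersion where $x\ne x'$. By the parametric transversality theorem, for almost every $\Phi$ all collisions are transversal. Fix such a collision.

We claim that there are arbitrarily close pairs at which both tangent spaces have dimension at least $q$ modulo $\mathbb R\theta$. This is automatic for a tangent space of dimension above $q$. Otherwise $\dim T_i=s\le M$, and we need $\theta\notin T_i$. Transversality and $\Phi\theta=0$ give

$$\dim(T_1+T_2+\mathbb R\theta)\ge M+1>s,$$

and this persists at nearby pairs. Suppose that $\theta\in T_1$ on an open set of such pairs. Fixing $x$ shows that a piece of $X_2^\circ$ lies in $x+T_1$. Then $T_1+T_2+\mathbb R\theta=T_1$, a contradiction. The same argument applies to $T_2$ when it has dimension $s$. The required conditions are thus open and dense near the collision, which proves the claim.

At such a nearby pair, choose a generic matrix that annihilates the new direction $\theta$ and is close to $\Phi$. It has rank at least $q$ on both tangent spaces, and the collision remains transversal. Hence $\Phi$ is in the closure of $\Sigma_g$.

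*Step 2: a good collision forces errors.* If $M\le s$, then $\Phi$ is a submersion on both manifolds at the collision. Both projected classes dominate a multiple of Lebesgue measure near $\Phi x$, so $d(\Phi)=0$.

Let $M>s$. Then $\Phi$ embeds a patch of $X_1^\circ$ as an $s$-dimensional manifold $Y$. For $y\in Y$ near $\Phi x$, we have $\Phi\mu_1(B(y,\sigma/2))\ge c\sigma^s$.

Let $\beta\le\mu_2$ be a positive multiple of volume on a small patch around $x'$. Since $\Phi$ has rank at least $s$ there, $\Phi\beta(B(y,\sqrt M\sigma))\le C\sigma^s$ for all $y$. By transversality,

$$\beta\{z:\operatorname{dist}(\Phi z,Y)\le\sigma/2\}\ge c\sigma^{M-s}.$$

On this set, the integrand of Lemma 1 for the measures $\Phi\mu_1$ and $\Phi\beta$ is bounded below. Hence $P_{err}(\Phi,\sigma)\ge c\sigma^{M-s}$.

*Step 3: the probability of meeting $S$.* If $\dim S<M$, this probability is zero by Theorem 4(b). If $\dim S\ge M$, the semialgebraic set $S$ contains a smooth $M$-dimensional manifold. Choose a point $\theta$ of it, and a matrix that annihilates $\theta$ and maps the tangent space onto $\mathbb R^M$. By the implicit function theorem, the null space of every nearby matrix also meets $S$. ∎
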